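# Which Segregation Indices Can Be Measured on Small Units? Composition Invariance versus Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

To compare segregation across populations, one often wants an index that depends neither on the size of the units nor on the share of the minority. We study the conflict between these two requirements in the two-group binomial mixture model with units of size $K$. We consider all composition-invariant indices that are continuous in total variation, whether linear or not. No such index, unless constant, is point identified at both of two distinct minority shares. More precisely, the worst-case length of its identified set at these shares cannot be $o(\alpha^K)$, where $\alpha=(R^{1/4}-1)/(R^{1/4}+1)$ and $R>1$ is the odds ratio between the shares. The variance ratio, standardized to the share midway between the two in log-odds, has worst-case length exactly $\alpha^{K-1}$ for every $K$. Every index in the class that attains this rate is a function of it. If the index may be redesigned for each $K$, subject to a normalization and a common Lipschitz bound, the optimal order becomes $\sqrt K\alpha^{2K}$, and the same index emerges in the limit. We also give an explicit estimator that, for a given unit size, is minimax up to a root-$n$ term.

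**JEL Classification:** C13, C14, D63, J71.

**Keywords:** segregation, small units, composition invariance, partial identification.

## 1 Introduction

Segregation indices are computed in order to be compared, across cities, decades or minority groups. Two differences between populations can distort the comparison. One is the size of the units: small firms or classrooms look segregated even when they are filled at random. The other is the overall share of the minority.

Each problem has its own literature. For the first, corrections have been proposed by Winship (1977), Carrington & Troske (1997), Rathelot (2012) and Allen et al. (2015). D'Haultfœuille & Rathelot (2017, hereafter DR) showed that the underlying difficulty is one of identification. Units of size $K$ reveal only $K$ moments of the distribution of the unit-level minority probability, so most indices can only be bounded.

For the second problem, the usual remedy is composition invariance (James & Taeuber, 1985): the index should not change when one group grows by the same factor everywhere. This axiom is not universally accepted (Coleman et al., 1982), but the Duncan, Gini and Atkinson indices satisfy it, and it underlies the characterizations of Hutchens (2004) and, for the Atkinson indices, Frankel & Volij (2011).

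DR observe that one familiar index, the variance ratio or coworker index, is point identified as soon as $K\ge2$. It is not composition invariant. The Duncan index is, but its bounds are wide. This paper asks whether some index has both properties and, if none does, which one comes closest.

Our main result answers both questions. Fix two minority shares $a<b$, let $c$ be their midpoint in log-odds, and let

$$\alpha=\tanh\Big(\frac{\operatorname{logit}b-\operatorname{logit}a}{8}\Big).$$

Consider any nonconstant composition-invariant index that is continuous in total variation. The worst-case length of its identified set at these two shares is positive for every $K$ and is not $o(\alpha^K)$. If this length is $O(\alpha^K)$, the index is a function of $H_c$, the variance ratio of the population reweighted to share $c$. For $H_c$ itself the length is exactly $\alpha^{K-1}$. Precision of identification therefore selects a single index, up to transformation, with no separability, symmetry or transfer axiom. The characterization also holds locally, around any given pattern of segregation.

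The characterization concerns one index used at all unit sizes, and its hypothesis is asymptotic in $K$. We complement it with an inequality that holds at each $K\ge2$. It shows that equicontinuous indices tailored to the unit size can double the exponent but do no better, and that the best of them are asymptotically functions of $H_c$.

Finally, we construct an estimator of $H_c$ whose worst-case error, for a given unit size, is $\alpha^{K-1}/2$ plus a root-$n$ term. It involves no optimization, and it extends to random unit sizes that may depend on the minority probability. The gain can be large. For shares between 5% and 20%, the identified set of $H_c$ is shorter than 0.04 with three individuals per unit and shorter than 0.01 with four.

Section 2 contains the identification results and relates them to earlier work. Section 3 treats estimation, Section 4 gives orders of magnitude, and Section 5 concludes. Proofs are in the appendix.

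## 2 Identification

### 2.1 The setting

We use the model of DR. Each unit has an unobserved probability $p\in[0,1]$, drawn from a distribution $F$. Given $p$, the number $X$ of minority members among its $K$ individuals is binomial $B(K,p)$. We write $q=1-p$ and let $\mathcal D_m$ be the set of distributions on $[0,1]$ with mean $m\in(0,1)$. The mean is the minority share. The total variation norm is denoted by $\|\cdot\|$.

The probabilities $\Pr(X=x\mid p)$, $x=0,\dots,K$, form a basis of the polynomials of degree at most $K$. Two distributions $F$ and $G$ are thus observationally equivalent if and only if they have the same first $K$ moments. We then write $F\sim_KG$.

An index is any real function $\theta$ on $\bigcup_m\mathcal D_m$. The worst-case length of its identified set at share $m$ is

$$W_K(\theta,m)=\sup\{|\theta(F)-\theta(G)|:\ F,G\in\mathcal D_m,\ F\sim_KG\}.$$

It is nonincreasing in $K$. The index is point identified at share $m$ if $W_K(\theta,m)=0$.

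Under $F\in\mathcal D_m$, the two groups are spread over units with densities $p/m$ and $q/(1-m)$. Keep these densities and mix the groups in proportions $c$ and $1-c$. With

$$A=c(1-m),\qquad B=(1-c)m,\qquad L(p)=Ap+Bq,$$

this produces the distribution $S_cF\in\mathcal D_c$ defined by

$$\int h\,d(S_cF)=\int h\Big(\frac{Ap}{L(p)}\Big)\frac{L(p)}{m(1-m)}\,dF(p).$$

The map $S_c$ preserves mixtures on $\mathcal D_m$ and leaves the segregation curve unchanged. Moreover, $S_mF=F$ and $S_{c'}S_cF=S_{c'}F$.

**Assumption 2.1** (Composition invariance) *$\theta(S_cF)=\theta(F)$ for all $F$ and all $c\in(0,1)$.*

**Assumption 2.2** (Continuity) *On each $\mathcal D_m$, $\theta$ is continuous in total variation.*

Assumption 2.2 says that altering a small fraction of the units has a small effect. It is weaker than continuity for weak convergence.

Three further properties appear in some statements but are not maintained. An index is *linear* if it preserves mixtures on each $\mathcal D_m$. It is *normalized* if it equals 0 when $p$ is constant and 1 when $p\in\{0,1\}$. It satisfies the *transfer principle* if mean-preserving spreads do not decrease it.

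### 2.2 The standardized variance ratio

For a reference share $c$, let $H_c(F)$ be the variance of $S_cF$ divided by $c(1-c)$. For $F\in\mathcal D_m$,

$$H_c(F)=1-E\left[\frac{pq}{c(1-m)p+(1-c)mq}\right].\tag{2.1}$$

This index satisfies Assumptions 2.1 and 2.2 and is linear and normalized. It obeys the transfer principle because $pq/L$ is concave. At $m=c$ it is the usual variance ratio. At other shares, its worst-case identified set can be computed exactly.

**Theorem 2.1** *Let $\alpha(m,c)=\tanh(|\operatorname{logit}m-\operatorname{logit}c|/4)$. For all $m,c\in(0,1)$ and $K\ge1$, with $0^0=1$,*

$$W_K(H_c,m)=\alpha(m,c)^{K-1}.$$

### 2.3 Identification with one index for all unit sizes

From now on, fix $0<a<b<1$ and set

$$\operatorname{logit}c=\frac{\operatorname{logit}a+\operatorname{logit}b}{2},\qquad \alpha=\alpha(a,c)=\alpha(b,c),$$

$$W_K(\theta)=\max\{W_K(\theta,a),W_K(\theta,b)\}.$$

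The two shares may be those of two populations under comparison, or the endpoints of a range of interest. Our lower bounds involve only $a$ and $b$, while $W_K(H_c,m)\le\alpha^{K-1}$ on all of $[a,b]$.

A worst case over all distributions could be driven by implausible populations, so we allow for a restriction. For $\mathcal U\subset\mathcal D_c$, define $W_K^{\mathcal U}(\theta)$ in the same way as $W_K(\theta)$, using only pairs with $S_cF,S_cG\in\mathcal U$.

**Theorem 2.2** *Suppose that Assumptions 2.1 and 2.2 hold. Let $\mathcal U$ be a nonempty convex subset of $\mathcal D_c$, relatively open in total variation, and let $r\ge1$ be an integer. If*

$$W_K^{\mathcal U}(\theta)=o(K^{r-1}\alpha^K)\quad\text{as }K\to\infty,$$

*then the restriction of $\theta$ to $\mathcal U$ depends only on the first $r$ moments.*

On $\mathcal D_c$ the first moment is constant and the second is an increasing affine function of $H_c$. The cases $r=1$ and $r=2$ thus give the following.

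**Corollary 2.3** *Suppose that Assumptions 2.1 and 2.2 hold.*

*(i) If $\theta$ is not constant, then $W_K(\theta)>0$ for every $K$, and $\limsup_K\alpha^{-K}W_K(\theta)>0$.*

*(ii) If $W_K(\theta)=O(\alpha^K)$, or merely $o(K\alpha^K)$, then $\theta=f(H_c)$ for some function $f$. If $\theta$ also satisfies the transfer principle, $f$ is nondecreasing. If $\theta$ is linear and normalized, $\theta=H_c$.*

Two shares are needed for (i), since $H_a$ is point identified at share $a$. Continuity cannot simply be dropped either. The index equal to 0 when $p$ is constant, 1 when $p\in\{0,1\}$ and $1/2$ otherwise is composition invariant and point identified for $K\ge2$.

The idea of the proof is simplest for a linear index $\int\varphi\,d(S_cF)$. Narrow identified sets at share $b$ force $\varphi$ to extend analytically to one half of the complex plane. Narrow sets at share $a$ do the same for the other half. At the rate $\alpha^K$ the two extensions meet, and Liouville's theorem makes $\varphi$ a polynomial.

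For a general index there is no function $\varphi$. We use the dual of this argument to join two distributions by a chain of observationally equivalent pairs, some at share $a$ and some at share $b$. Along the chain, the index can barely move.

### 2.4 Identification with an index tailored to the unit size

An index that changes with $K$ cannot be used to compare small and large units. It is still useful to know what it could achieve. Let

$$\operatorname{osc}_\theta(\eta)=\sup\{|\theta(\mu)-\theta(\mu')|:\ \mu,\mu'\in\mathcal D_c,\ \|\mu-\mu'\|\le\eta\}.$$

**Theorem 2.4** *There is a constant $C$, depending only on $(a,b)$, with the following properties.*

*(i) Under Assumption 2.1, for all $K\ge2$, $\eta\in(0,1]$, $F$ and $G$,*

$$|\theta(F)-\theta(G)|\le2\operatorname{osc}_\theta(\eta)+\frac{C\,W_K(\theta)}{\eta\,\alpha^{2K}}\left(\frac{|H_c(F)-H_c(G)|}{\sqrt K}+\frac1K\right).$$

*(ii) For all large $K$, there is a linear, normalized, composition-invariant index $\theta_K$ that satisfies the transfer principle and*

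$$W_K(\theta_K)\le C\sqrt K\alpha^{2K},\qquad\sup|\theta_K-H_c|\le C/\sqrt K,\qquad\operatorname{osc}_{\theta_K}(\eta)\le C\eta .$$

Consider normalized composition-invariant indices $\theta_K$ that are equicontinuous, meaning that $\sup_K\operatorname{osc}_{\theta_K}(\eta)\to0$ as $\eta\to0$. Applying (i) to no segregation and complete segregation shows that $W_K(\theta_K)$ is at least a constant times $\sqrt K\alpha^{2K}$. By (ii), this order is attained. For any sequence attaining it, (i) also gives $\theta_K(F)-\theta_K(G)\to0$, uniformly over pairs with $H_c(F)=H_c(G)$. Optimizing separately for each unit size thus leads back to $H_c$.

### 2.5 Comparison with other approaches

Let $E_K(\varphi)$ be the error of best uniform approximation of a continuous $\varphi$ on $[0,1]$ by polynomials of degree $K$. If $\theta=\int\varphi\,dF$ on $\mathcal D_m$, then

$$2\min(m,1-m)\,E_K(\varphi)\le W_K(\theta,m)\le2E_K(\varphi).$$

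Indeed, without the constraint on the mean the supremum equals $2E_K(\varphi)$, by the standard duality between moment matching and approximation (see, e.g., Cai & Low, 2011). The constraint can be restored by giving weight $\min(m,1-m)$ to an extremal pair and adding atoms at 0 and 1. Since $E_K(|p-m|)$ is of exact order $1/K$ (Bernstein, 1938), so is the worst-case length for the Duncan index.

Polynomial approximation has been used before to obtain exponentially small identified sets. Examples are Chernozhukov et al. (2013) and Davezies et al. (2021) for panel logit models, and the estimator of Section 3 follows the logic of the simple estimator in the latter paper. Li & Yang (2026) find the exact exponential rate of an identification loss in binomial empirical Bayes. In those papers, as in DR, the target is given. Here the target is what we optimize over.

Axiomatic work on segregation, including recently Lasso de la Vega & Volij (2025) and Chodrow (2026), selects indices through normative or structural properties. To our knowledge, identification has not been used for this purpose.

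Neither the functional $H_c$ nor standardization is new. As a divergence between the distributions of the two groups, $H_{1/2}$ is, up to scale, the squared distance of Le Cam (1986), and the family $(H_c)$ appears in Györfi & Vajda (2001). Standardizing margins before comparing indices is the approach of Karmel & MacLachlan (1988) and Elbers (2023). On the technical side, the extremal functions in our proofs are the classical ones of Chebyshev, Markov and Bernstein (see Achieser, 1956), and Lemma A.2 adapts Bernstein's proof that geometric approximation implies analyticity.

## 3 Estimation

We now let unit sizes be random. Suppose that $(K_i,p_i,X_i)$, $i=1,\dots,n$, are i.i.d., with $K_i\ge1$ and $X_i\mid K_i,p_i\sim B(K_i,p_i)$. The dependence between $K_i$ and $p_i$ is unrestricted, and $F$ is the marginal distribution of $p_i$.

For $m\in[a,b]$, let $\bar\alpha_m=(\sqrt B-\sqrt A)/(\sqrt B+\sqrt A)$, so that $|\bar\alpha_m|=\alpha(m,c)$. Treating $p$ and $q$ as separate variables, define

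$$Q_{K,m}(p,q)=\operatorname{Re}\Big[(\sqrt p+i\sqrt q)^{2K-2}\big(\sqrt{Ap}+i\sqrt{Bq}\big)^2\Big(\frac{\sqrt{Bp}}{m}+i\frac{\sqrt{Aq}}{1-m}\Big)^2\Big].$$

This is a homogeneous polynomial of degree $K+1$. The proof of Theorem 2.1 shows that the division in

$$\frac{2pq(p+q)^{K-1}+\bar\alpha_m^{K-1}Q_{K,m}(p,q)}{2(Ap+Bq)}=\sum_{x=0}^K\binom Kx g_{K,m}(x)\,p^xq^{K-x}\tag{3.1}$$

is exact, which defines the numbers $g_{K,m}(x)$. Let $\hat m$ be the average of the $X_i/K_i$, projected onto $[a,b]$. The estimator is

$$\hat H=1-\frac1n\sum_{i=1}^ng_{K_i,\hat m}(X_i).$$

Finally, let $w_m(p)=(1-c)p/m+cq/(1-m)$. This weight is positive and has mean one under any $F\in\mathcal D_m$.

**Theorem 3.1** *Suppose that $m\in[a,b]$, and that either $\alpha<1/2$ or unit sizes are bounded by some $\bar K$. There is a constant $C$, depending only on $(a,b)$ in the first case and on $(a,b,\bar K)$ in the second, such that for all $n$ and $\gamma\in(0,1)$, with probability at least $1-\gamma$,*

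$$|\hat H-H_c(F)|\le\frac12E\big[\alpha(m,c)^{K_1-1}w_m(p_1)\big]+C\sqrt{\frac{\log(4/\gamma)}{n}}.$$

*If all units have size $K$, then*

$$\frac{\alpha^{K-1}}2\le\inf_{T}\sup_FE|T-H_c(F)|\le\sup_FE|\hat H-H_c(F)|\le\frac{\alpha^{K-1}}2+\frac C{\sqrt n},$$

*where $T$ ranges over all estimators and $F$ over all distributions with mean in $[a,b]$.*

These bounds are uniform in $F$. In particular, they hold on the boundary of the moment space, where inference on the sharp bounds is nonstandard.

The condition $\alpha<1/2$ means that the odds ratio between $b$ and $a$ is below 81. In that case $H_c$ is estimable at the root-$n$ rate once $K\ge1+\log n/(2\log(1/\alpha))$. By Section 2.5, the same rate for the Duncan index requires $K$ to be at least of order $\sqrt n$.

## 4 Numerical illustration

Table 1 evaluates the formula of Theorem 2.1.

**Table 1: Largest possible length of the identified set of $H_c$ over shares in $[a,b]$.**

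| $[a,b]$ | $c$ | $K=2$ | $K=3$ | $K=4$ | $K=6$ |
|---|---|---|---|---|---|
| [0.033, 0.101] | 0.058 | 0.148 | 0.022 | 0.0032 | 0.00007 |
| [0.05, 0.20] | 0.103 | 0.192 | 0.037 | 0.0071 | 0.00026 |
| [0.30, 0.50] | 0.396 | 0.106 | 0.011 | 0.0012 | 0.00001 |
| [0.10, 0.90] | 0.500 | 0.500 | 0.250 | 0.1250 | 0.03125 |

The first row spans the shares of two simulation designs in the July 2013 version of DR. In the design with share 0.033, they report identified sets for the Duncan index of length 0.341 at $K=3$, 0.107 at $K=6$ and 0.065 at $K=9$. The two indices are different parameters, though both range from 0 to 1. On that scale, the worst case for $H_c$ with three individuals per unit is narrower than the Duncan bounds in this design with nine.

## 5 Conclusion

In the two-group binomial mixture model, a continuous nonconstant index cannot be both composition invariant and point identified. The unavoidable loss is exponentially small in the unit size, at a rate set by the odds ratio between the shares being compared. Among indices that do not depend on the unit size, only functions of the standardized variance ratio attain this rate.

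Two questions remain open. Theorem 2.4 gives the optimum for tailored indices at two shares, and we do not know it for a whole interval of shares. We also do not know whether uniqueness survives with more than two groups.

## A Proofs

### Proof of Theorem 2.1

Here $m$ and $c$ are arbitrary. For $v=(v_1,v_0)$ with positive entries, let

$$w(p)=v_1^2p+v_0^2q,\qquad N=v_1\sqrt B+v_0\sqrt A,$$

$$Y(x,y)=(x+y)^{K-1}(\sqrt A\,x+\sqrt B\,y)(v_1x+v_0y).$$

The form $\frac12[Y(x,y)^2+Y(x,-y)^2]$ has degree $2K+2$ and is even in $y$, hence also in $x$. It therefore equals $Q(x^2,-y^2)$ for a form $Q$ of degree $K+1$. For $p\in[0,1]$ and $q=1-p$,

$$Q(p,q)=\operatorname{Re}\big[Y(\sqrt p,i\sqrt q)^2\big]=L(p)w(p)\cos2\psi(p),$$

where $\psi(p)$ is the sum of the arguments of the $K+1$ linear factors of $Y$. As $p$ goes from 0 to 1, $\psi$ decreases continuously from $(K+1)\pi/2$ to 0. Thus $\cos2\psi$ takes the values $\pm1$ alternately at $K+2$ points $p_0<\dots<p_{K+1}$.

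Since $Y(\sqrt B,-\sqrt A)=0$, we have $Q(B,-A)=2AB(\sqrt A+\sqrt B)^{2K-2}N^2$. Let $\bar\alpha=(B-A)/(\sqrt A+\sqrt B)^2$, so that $|\bar\alpha|=\alpha(m,c)$. The form

$$pq(p+q)^{K-1}+\bar\alpha^{K-1}Q(p,q)/(2N^2)$$

vanishes at $(B,-A)$, so it equals $(Ap+Bq)P(p,q)$ for a form $P$ of degree $K$. On $[0,1]$ this gives

$$P-\frac{pq}{L}=\frac{\bar\alpha^{K-1}}{2N^2}\,w\cos2\psi.\tag{A.1}$$

Consequently, if $F\sim_KG$ have mean $m'$, then for every $v$,

$$\Big|\int\frac{pq}L\,d(F-G)\Big|\le|\bar\alpha|^{K-1}\frac{w(m')}{N^2}.\tag{A.2}$$

For $v^*=(\sqrt B/m,\sqrt A/(1-m))$ we have $N=1$ and $w(m)=1$. By (2.1), this proves the upper bound. It also justifies (3.1).

For the lower bound we may assume $|\bar\alpha|^{K-1}>0$. Take the points $p_j$ associated with $v^*$. The divided-difference weights $\prod_{k\ne j}(p_j-p_k)^{-1}$ alternate in sign and annihilate polynomials of degree $K$. Their normalized positive and negative parts are distinct distributions $F\sim_KG$, with a common mean $m'\in(0,1)$.

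By (A.1), this pair gives equality in (A.2) at $v^*$. Hence $v^*$ minimizes $w(m')/N^2$ over $v$. By the equality case of the Cauchy–Schwarz inequality, the minimizers are the multiples of $(\sqrt B/m',\sqrt A/(1-m'))$. So $m'=m$, and the bound is attained in $\mathcal D_m$. □

### Preliminaries for Theorems 2.2 and 2.4

We identify $\mu\in\mathcal D_c$ with the law of $t=2p-1\in[-1,1]$. Let $\underline c=\min(c,1-c)$ and

$$s=\tanh\Big(\frac{\operatorname{logit}b-\operatorname{logit}c}{2}\Big)=\frac{2\alpha}{1+\alpha^2}.$$

In this coordinate, $S_b$ moves $t$ to $x=(t+s)/(1+st)$ and reweights by a constant multiple of $1+st$. The map $S_a$ does the same with $-s$. For $k\ge1$, define

$$\mathcal R_k^\pm=\Big\{(1\pm st)\,P\Big(\frac{t\pm s}{1\pm st}\Big):\deg P\le k\Big\}=\operatorname{span}\{1,\ t,\ (1\pm st)^{-j}:1\le j\le k-1\}.$$

For $\mu,\mu'\in\mathcal D_c$, we have $S_b\mu\sim_kS_b\mu'$ if and only if $\mu-\mu'$ annihilates $\mathcal R_k^+$. The same holds for $S_a$ and $\mathcal R_k^-$. Under Assumption 2.1, it follows that

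$$|\theta(\mu)-\theta(\mu')|\le W_k^{\mathcal U}(\theta)\quad\text{if }\mu,\mu'\in\mathcal U\text{ and }\mu-\mu'\text{ annihilates }\mathcal R_k^+\text{ or }\mathcal R_k^-.\tag{A.3}$$

The first lemma turns a decomposition into signed measures, which may be very large, into a chain of probability distributions.

**Lemma A.1** *Let $\mu,\mu'\in\mathcal D_c$ and $\mu'-\mu=\sigma_0+\sigma_1+\dots+\sigma_I$, where the signed measures $\sigma_1,\dots,\sigma_I$ annihilate $1$ and $t$. Let $N_1,\dots,N_I$ be positive integers and*

$$\delta=\frac2{\underline c}\Big(\|\sigma_0\|+\sum_{i\ge1}\frac{\|\sigma_i\|}{N_i}\Big).$$

*There is a finite sequence in $\mathcal D_c$ that starts within $\delta$ of $\mu$, ends within $\delta$ of $\mu'$, and stays within $\delta$ of the segment $[\mu,\mu']$. It has $N_i$ steps of each type $i\ge1$, and a step of type $i$ adds a multiple of $\sigma_i$.*

**Proof:** Let $\zeta=\delta/2$. The measure $|\sigma_0|+\sum_{i\ge1}|\sigma_i|/N_i$ has mass $\underline c\,\zeta$. By adding atoms at the two endpoints, we can complete it to a measure $\nu\in\zeta\mathcal D_c$.

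Sort the pairs $(i,j)$, $1\le j\le N_i$, by increasing value of $j/N_i$, breaking ties arbitrarily. Start from $(\mu+\nu)/(1+\zeta)$ and, at the pair $(i,j)$, add $\sigma_i/(N_i(1+\zeta))$. At each stage there is $u\in[0,1]$ such that the number $j_i$ of completed steps of type $i$ satisfies $|j_i-uN_i|\le1$ for all $i$. We can take $u=0$ at the start and $u=1$ at the end. The current measure is

$$\frac{(1-u)\mu+u\mu'+\nu'}{1+\zeta},\qquad\nu'=\nu-u\sigma_0+\sum_{i\ge1}\Big(\frac{j_i}{N_i}-u\Big)\sigma_i .$$

By construction $\nu'\ge0$. All the $\sigma_i$, including $\sigma_0$, annihilate $1$ and $t$, so $\nu'\in\zeta\mathcal D_c$. The current measure thus lies in $\mathcal D_c$, within $2\zeta$ of $(1-u)\mu+u\mu'$. □

**Lemma A.2** *Let $\lambda$ be a finite positive measure with support $[-1,1]$, let $\varphi\in L^\infty(\lambda)$, and let $d\ge0$ be an integer. Suppose that the $L^\infty(\lambda)$ distances from $\varphi$ to $\mathcal R_k^+$ and to $\mathcal R_k^-$ are both $O(k^d\alpha^k)$. Then $\varphi$ equals a polynomial of degree at most $2d+3$, $\lambda$-almost everywhere.*

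**Proof:** Choose $R_k\in\mathcal R_k^+$ at distance $O(k^d\alpha^k)$ from $\varphi$. Because $\lambda$ has full support, $R_k$ converges uniformly on $[-1,1]$ to the unique continuous version of $\varphi$. Moreover, $R_k-R_{k-1}=(1+st)P_k(x)$, where $\deg P_k\le k$ and $\sup_{[-1,1]}|P_k|=O(k^d\alpha^k)$.

For complex $x$, Bernstein's inequality states that $|P_k(x)|\le\rho^k\sup_{[-1,1]}|P_k|$, where $\rho\ge1$ solves $\rho+1/\rho=|x-1|+|x+1|$. With $x=(t+s)/(1+st)$,

$$\frac{\rho+1/\rho}2=\frac{\frac{1-s}2|t-1|+\frac{1+s}2|t+1|}{|1+st|}\le\frac{(|t|^2+1+2s\operatorname{Re}t)^{1/2}}{|1+st|},$$

by Jensen's inequality. Since $1/s=(\alpha+1/\alpha)/2$, this can be written

$$\Big(\frac{\rho+1/\rho}{\alpha+1/\alpha}\Big)^2\le1-\frac{(1-s^2)(1+2s\operatorname{Re}t)}{|1+st|^2}.\tag{A.4}$$

Hence $\alpha\rho<1$ on the half-plane $\operatorname{Re}t>-1/(2s)$. There, $R_k$ converges locally uniformly to a holomorphic function.

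For $\operatorname{Re}t\ge0$, the right side of (A.4) is at most $1-(1-s^2)(1+|t|)^{-2}$. Since $y\mapsto y+1/y$ is increasing and 1-Lipschitz on $[1,\infty)$, we get $1-\alpha\rho\ge\kappa(1+|t|)^{-2}$ for some $\kappa>0$. On $\operatorname{Re}t\ge0$, the limit is therefore bounded by a constant times

$$(1+|t|)\Big(1+\sum_{k}k^d(\alpha\rho)^k\Big)=O\big((1+|t|)^{2d+3}\big).$$

By symmetry, the spaces $\mathcal R_k^-$ give a holomorphic function on $\operatorname{Re}t<1/(2s)$, with the same bound on $\operatorname{Re}t\le0$. Both functions equal $\varphi$ on a real neighborhood of 0, so they agree on the common strip. Together they define an entire function that extends $\varphi$ and is $O((1+|t|)^{2d+3})$. Liouville's theorem gives the result. □

### Proof of Theorem 2.2

Write $W_k=W_k^{\mathcal U}(\theta)$.

**Step 1: on $\mathcal U$, $\theta$ depends only on the first $2r+5$ moments.** Let $\mu,\mu'\in\mathcal U$ share these moments, and let $\Delta=\mu'-\mu$. Let $\lambda$ be the sum of $\mu$, $\mu'$ and Lebesgue measure. We view elements of $L^1(\lambda)$ as signed measures.

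Fix $\eta>0$. Choose $k_0\ge2$ such that $W_k\le k^{r-1}\alpha^k$ for $k\ge k_0$ and $\sum_{k\ge k_0}W_k\le\eta$. Let $\mathcal C$ be the set of finite sums $\sum_{k\ge k_0}(\sigma_k^++\sigma_k^-)$, where $\sigma_k^\pm\in L^1(\lambda)$ annihilates $\mathcal R_k^\pm$ and

$$\sum_kk^{r+1}\alpha^k\big(\|\sigma_k^+\|+\|\sigma_k^-\|\big)\le\eta^2.$$

This set is convex and symmetric. We claim that $\Delta$ lies in its closure.

If not, the separation theorem gives $\varphi\in L^\infty(\lambda)$ with $0\le\sup_{\sigma\in\mathcal C}\int\varphi\,d\sigma<\int\varphi\,d\Delta$. The space $\mathcal R_k^\pm$ is finite dimensional, hence weak-$*$ closed. Its distance to $\varphi$ is therefore the supremum of $\int\varphi\,d\sigma$ over the $\sigma\in L^1(\lambda)$ of norm one that annihilate it. For $k\ge k_0$, this supremum is at most $k^{r+1}\alpha^k\eta^{-2}\int\varphi\,d\Delta$. By Lemma A.2, $\varphi$ is a polynomial of degree at most $2r+5$. Then $\int\varphi\,d\Delta=0$, a contradiction.

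We can thus write $\Delta=\sigma_0+\sum_{i=1}^I\sigma_i$, where $\|\sigma_0\|\le\eta$ and the other terms are the components of an element of $\mathcal C$. Let $k_i$ be the index $k$ of $\sigma_i$. Each value occurs at most twice. Apply Lemma A.1 with $N_i=\lfloor k_i^2\|\sigma_i\|/\eta\rfloor+1$. Then

$$\sum_{i\ge1}\frac{\|\sigma_i\|}{N_i}\le2\eta\sum_{k\ge2}k^{-2}\le2\eta,$$

so $\delta\le6\eta/\underline c$. The segment $[\mu,\mu']$ is a compact subset of $\mathcal U$, so the chain lies in $\mathcal U$ when $\eta$ is small. By (A.3), the values of $\theta$ at its two ends differ by at most

$$\sum_{i\ge1}N_iW_{k_i}\le\frac1\eta\sum_{i\ge1}k_i^{r+1}\alpha^{k_i}\|\sigma_i\|+2\sum_{k\ge k_0}W_k\le3\eta .$$

As $\eta\to0$, the ends converge in total variation to $\mu$ and $\mu'$. By Assumption 2.2, $\theta(\mu)=\theta(\mu')$.

**Step 2: if $\theta$ depends only on the first $J$ moments and $J>r$, it depends only on the first $J-1$.** Let $M(\mu)=(\int t^j\,d\mu)_{j=2}^J$ and $\mathcal Y=M(\mathcal U)$, a convex set. Write $\theta=f\circ M$ on $\mathcal U$.

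We first construct perturbations that mostly move the last moment. Let $\omega$ be the image of the measure $(1-sx)\,dx/(\pi\sqrt{1-x^2})$ under $t=(x-s)/(1-sx)$. Let $\tau_K=T_{K+1}(x)\,\omega$, where $T_k$ is the Chebyshev polynomial. Since $(1+st)(1-sx)=1-s^2$, orthogonality shows that $\tau_K$ annihilates $\mathcal R_K^+$. Also,

$$\int t^j\,d\tau_K=\int_{-1}^1\frac{(x-s)^j}{(1-sx)^{j-1}}\,\frac{T_{K+1}(x)\,dx}{\pi\sqrt{1-x^2}}.$$

For $j\ge2$, the rational factor is an affine function plus a principal part of exact order $j-1$ at $1/s$. For $z>1$,

$$\int_{-1}^1\frac{T_k(x)\,dx}{(z-x)\,\pi\sqrt{1-x^2}}=\frac{(z-\sqrt{z^2-1})^k}{\sqrt{z^2-1}}.$$

Differentiate this identity up to $j-2$ times at $z=1/s$, where $z-\sqrt{z^2-1}=\alpha$. It follows that $\int t^jd\tau_K$ is $\alpha^K$ times a polynomial in $K$ of exact degree $j-2$. So the vector $v_K=M(\tau_K)$ has a last coordinate $v_{K,J}$ of exact order $K^{J-2}\alpha^K$, and

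$$v_K/v_{K,J}\to(0,\dots,0,1).\tag{A.5}$$

Some element of $\mathcal D_c$ dominates a positive multiple of $\omega$. Mixing a little of it into an element of $\mathcal U$ gives $\mu^*\in\mathcal U$ with the same property. Since $|\tau_K|\le\omega$, there is $h_0>0$ such that $\mu^*+h\tau_K\in\mathcal U$ for all $K$ and all $|h|\le h_0$. We can also perturb $\mu^*$ by small polynomial multiples of $\omega$ that annihilate $1$ and $t$. These move $M$ in every direction, so $\mathcal Y$ has nonempty interior.

The function $f$ is continuous on this interior. Indeed, if $y_n\to y\in\operatorname{int}\mathcal Y$, then $y_n=(1-\varepsilon_n)y+\varepsilon_ny_n'$ with $y_n'\in\mathcal Y$ and $\varepsilon_n\to0$. The corresponding mixtures converge in total variation.

Now let $y,y'\in\operatorname{int}\mathcal Y$ differ only in their last coordinate. Let $\mathcal Y_0\subset\operatorname{int}\mathcal Y$ be a compact neighborhood of $[y,y']$. For some $\varepsilon>0$, every $z\in\mathcal Y_0$ can be written $M((1-\varepsilon)\mu+\varepsilon\mu^*)$ with $\mu\in\mathcal U$. Replacing $\mu^*$ by its perturbations and using (A.3), we get

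$$|f(z+hv_K)-f(z)|\le W_K\qquad\text{for }z\in\mathcal Y_0,\ |h|\le\varepsilon h_0 .$$

Set $u_K=(y'_J-y_J)/v_{K,J}$. By (A.5), $y+u_Kv_K\to y'$, and the segment from $y$ to $y+u_Kv_K$ lies in $\mathcal Y_0$ for large $K$. It can be covered in $\lceil|u_K|/(\varepsilon h_0)\rceil=O(K^{2-J}\alpha^{-K})$ such steps. Since $J\ge r+1$,

$$|f(y+u_Kv_K)-f(y)|=o(K^{r+1-J})\to0 .$$

By continuity, $f(y')=f(y)$.

Finally, let $\mu,\mu'\in\mathcal U$ share their first $J-1$ moments. Mix each, with weight $\varepsilon'>0$, with one fixed element of $\mathcal U$ whose image under $M$ is interior. The mixtures have interior images, so they have the same index. Letting $\varepsilon'\to0$ gives $\theta(\mu)=\theta(\mu')$.

Applying Step 2 for $J=2r+5,\dots,r+1$ proves the theorem. □

### Proof of Corollary 2.3

Take $\mathcal U=\mathcal D_c$. By Assumption 2.1, $\theta$ is determined by its restriction to this set. The case $r=1$ gives the statement on the limit superior. Because $W_K(\theta)$ is nonincreasing in $K$, it then never vanishes.

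The case $r=2$ gives $\theta=f(H_c)$. For $h\in[0,1]$, the mixture $(1-h)\delta_c+h\,\mathrm{Bernoulli}(c)$ has $H_c=h$, and raising $h$ is a mean-preserving spread. Evaluating $\theta$ on these mixtures gives the last two claims. □

### Proof of Theorem 2.4

Below, $C$ and $\kappa$ denote positive constants that depend only on $(a,b)$.

**Lemma A.3** *Let $K\ge2$ and $R_\pm\in\mathcal R_K^\pm$, with $|R_+-R_-|\le1$ on $[-1,1]$. Then, on $[-1,1]$,*

$$|R_+''|\le CK^{-1/2}\alpha^{-2K},\qquad|R_+'''|\le CK^{-1}\alpha^{-2K}.$$

*For all large $K$, some such pair satisfies $|R_+''(0)|\ge\kappa K^{-1/2}\alpha^{-2K}$.*

**Proof:** Let $\Phi=R_+-R_-$. Write $z=(\xi+1/\xi)/2$ with $|\xi|\le1$, and let $\beta(\xi)=(\xi^2-\alpha^2)/(1-\alpha^2\xi^2)$, which has modulus one on the unit circle. As a function of $\xi$, $\Phi$ has poles of order at most $K-1$ at $\pm\alpha$, at most a simple pole at 0, and no other pole in the disk. By the maximum principle,

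$$|\Phi(z)|\le|\xi|^{-1}|\beta(\xi)|^{1-K}.\tag{A.6}$$

Fix $\xi_0\in(\alpha,1)$ such that $|\beta|\ge\alpha$ on $|\xi|=\xi_0$. Let $\xi$ move straight from 0 to $i\xi_0$, along the half circle through $-\xi_0$ to $-i\xi_0$, and straight back to 0. The image $\Gamma$ of this path runs up the imaginary axis, with a detour that crosses the real axis between $-1/s$ and $-1$.

The function $R_+$ is holomorphic to the right of $\Gamma$, where $[-1,1]$ lies, and $R_-$ is holomorphic to its left. Both are $O(|z|)$ at infinity. Close the contour to the right for $R_+$ and to the left for $R_-$. For $t\in[-1,1]$ and $j=2,3$, this gives

$$R_+^{(j)}(t)=-\frac{j!}{2\pi i}\int_\Gamma\frac{\Phi(z)\,dz}{(z-t)^{j+1}}.\tag{A.7}$$

By (A.6), the detour contributes $O(\alpha^{-K})$. On the straight parts, $\xi=iv$ with $0<|v|\le\xi_0$, and $z=iy$ with $y=(v-1/v)/2$. There $|z-t|\ge|y|\ge\kappa/|v|$ and $|dz|\le v^{-2}dv$. Moreover,

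$$\alpha^2e^{\kappa v^2}\le|\beta(iv)|=\frac{\alpha^2+v^2}{1+\alpha^2v^2}\le\alpha^2e^{Cv^2}.\tag{A.8}$$

The straight parts thus contribute at most

$$C\alpha^{-2K}\int|v|^{j-2}e^{-\kappa Kv^2}dv=O\big(K^{-(j-1)/2}\alpha^{-2K}\big).$$

This proves the upper bounds.

For the last claim, take $\Phi=\frac12(\xi\beta^{K-1}+\xi^{-1}\beta^{1-K})$. Since $\beta(1/\xi)=1/\beta(\xi)$, this is a real rational function of $z$. It is bounded by 1 on $[-1,1]$. Its only poles are at $\pm1/s$, of order $K-1$, and a simple one at infinity. Partial fractions give $\Phi=R_+-R_-$ with $R_\pm\in\mathcal R_K^\pm$.

Use (A.7) with $j=2$ and $t=0$. The detour and the term $\xi\beta^{K-1}$ contribute $O(\alpha^{-K})$. Up to a factor of modulus $1/(2\pi)$, the rest is

$$\int_{0<|v|\le\xi_0}\frac{|\beta(iv)|^{1-K}}{v\,y^3}\,\frac{dy}{dv}\,dv .$$

The factor $(vy^3)^{-1}dy/dv$ is negative and bounded away from zero. By (A.8), the integral has modulus at least $\kappa K^{-1/2}\alpha^{-2K}$. □

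**Part (i).** Let $\mu=S_cF$, $\mu'=S_cG$ and $\Delta=\mu'-\mu$. The measure $\Delta$ annihilates $1$ and $t$, and $\int t^2d\Delta=4c(1-c)[H_c(G)-H_c(F)]$.

The intersection $\mathcal R_K^+\cap\mathcal R_K^-$ consists of the affine functions. Hence $R_+-R_-\mapsto\int R_+d\Delta$ is a well-defined linear functional on $\mathcal R_K^++\mathcal R_K^-\subset C[-1,1]$. By Lemma A.3 and a second-order Taylor expansion of $R_+$ at 0, its norm is at most

$$\Lambda=C\alpha^{-2K}\Big(\frac{|H_c(F)-H_c(G)|}{\sqrt K}+\frac1K\Big).$$

By the Hahn–Banach and Riesz theorems, it is represented by a signed measure $\sigma_1$ with $\|\sigma_1\|\le\Lambda$. Taking $R_+=0$ shows that $\sigma_1$ annihilates $\mathcal R_K^-$. Taking $R_-=0$ shows that $\sigma_2=\Delta-\sigma_1$ annihilates $\mathcal R_K^+$.

Apply Lemma A.1 with $\sigma_0=0$ and $N_1=N_2=\lceil4(\Lambda+2)/(\underline c\,\eta)\rceil$, so that $\delta\le\eta$. By (A.3),

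$$|\theta(F)-\theta(G)|\le2\operatorname{osc}_\theta(\eta)+2N_1W_K(\theta).$$

Because $\Lambda$ is bounded away from zero, $N_1\le C\Lambda/\eta$. This proves (i).

**Part (ii).** Take the pair from the last claim of Lemma A.3, and let $t_c=2c-1$. Let $\varphi_K$ be $2R_+/R_+''(0)$ minus its tangent line at $t_c$. The bound on $R_+'''$ gives $\varphi_K''=2+O(K^{-1/2})$, uniformly on $[-1,1]$. Thus $\varphi_K$ is convex for large $K$, and $\varphi_K(t)=(t-t_c)^2(1+O(K^{-1/2}))$. Define

$$\theta_K(F)=\frac{\int\varphi_K\,d(S_cF)}{c\,\varphi_K(1)+(1-c)\varphi_K(-1)}.$$

This index is linear, normalized and composition invariant. On each $\mathcal D_m$ its integrand is a perspective transform of a convex function, so the transfer principle holds. The same formula with $(t-t_c)^2$ defines $H_c$, which gives the bound on $|\theta_K-H_c|$. The bound on $\operatorname{osc}_{\theta_K}$ holds because the $\varphi_K$ are uniformly bounded and the denominator tends to $4c(1-c)$.

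Finally, $\varphi_K$ belongs to $\mathcal R_K^+$ and lies within $2/|R_+''(0)|$ of $\mathcal R_K^-$. So $W_K(\theta_K,b)=0$ and $W_K(\theta_K,a)\le C\sqrt K\alpha^{2K}$. □

### Proof of Theorem 3.1

Let $P$ be a polynomial of degree at most $k\le K$. There is a unique $g$ such that $E[g(X)\mid p]=P(p)$ when $X\sim B(K,p)$. We first show that

$$\max|g|\le4(k+1)2^k\sup_{[0,1]}|P|.\tag{A.9}$$

The coefficients of $P$ in the basis $T_j(2p-1)$ are at most $2\sup|P|$ in absolute value, and

$$T_j(2p-1)=\sum_{l=0}^j(-1)^{j-l}\binom{2j}{2l}p^lq^{j-l}.$$

From $j$ trials with $l$ successes, this polynomial is estimated without bias by $(-1)^{j-l}\binom{2j}{2l}/\binom jl$. If $h\le1$ is the binary entropy of $l/j$, then $\binom{2j}{2l}\le2^{2jh}$ and $\binom jl\ge2^{jh}/(j+1)$. The estimator is therefore bounded by $(j+1)2^j$, and so is its conditional expectation given $X$. Summing over $j\le k$ yields (A.9).

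Let $P_{k,m}$ be the polynomial (3.1) for size $k$, evaluated at $q=1-p$. By (A.1),

$$P_{k,m}-\frac{pq}L=\frac{\bar\alpha_m^{k-1}Q_{k,m}}{2L},\qquad\Big|P_{k,m}-\frac{pq}L\Big|\le\frac12\alpha(m,c)^{k-1}w_m(p).\tag{A.10}$$

In the formula for $Q_{k,m}$, the factor that depends on $k$ has modulus one and is free of $m$. The other factors are smooth in $m\in[a,b]$. Hence the difference in (A.10) and its derivative in $m$ are $O(k\alpha^k)$, uniformly in $p$ and $m$. The same is then true of the polynomial $P_{k,m}-P_{k-1,m}$ and of its derivative in $m$.

Apply (A.9) to each term of $P_{K,m}=P_{1,m}+\sum_{k=2}^K(P_{k,m}-P_{k-1,m})$. This gives

$$|g_{K,m}(x)|+|\partial_mg_{K,m}(x)|\le C\sum_{k=1}^Kk^2(2\alpha)^k .$$

Under either condition of the theorem, the right side is bounded by a constant $C_1$. Therefore

$$|\hat H-H_c(F)|\le\Big|E\Big[P_{K_1,m}(p_1)-\frac{p_1q_1}{L(p_1)}\Big]\Big|+\Big|\frac1n\sum_{i=1}^ng_{K_i,m}(X_i)-Eg_{K_1,m}(X_1)\Big|+C_1|\hat m-m| .$$

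The first term is bounded by (A.10). The other two are controlled by deviations of averages of bounded i.i.d. variables. Hoeffding's inequality gives the first statement of the theorem, and their variances give the upper bound in the second.

For the lower bound, Theorem 2.1 provides two distributions in $\mathcal D_b$ that generate the same data and whose indices differ by $\alpha^{K-1}$. Any estimator has mean absolute error at least $\alpha^{K-1}/2$ at one of them. □
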